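# OPTIMAL ORDER CONTROL ERROR ESTIMATES FOR SEMILINEAR PARABOLIC PROBLEMS WITH SMOOTH DATA, WITHOUT TIKHONOV TERM OR BANG-BANG ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, singular arcs, semilinear parabolic equation, quadratic growth, error estimates, Kato inequality

**AMS subject classifications.** 35K58, 49K20, 49M25, 65M15

**Abstract.** We study box constrained control problems for a semilinear parabolic equation in which the controls depend only on time, act on disjoint sets and do not appear in the cost. The problem is discretized by linear finite elements of size $h$ on a convex polytope and by the lowest order discontinuous Galerkin method with constant time step $\tau$. We assume that the elliptic operator is symmetric, that the data satisfy smoothness and compatibility conditions, and that the cost grows quadratically with respect to the state at the reference minimizer. We prove that the discrete controls converge in $L^1$ with order $\tau+h^2$, and that the states converge with the same order. Nothing is assumed about the zeros of the switching function, so singular arcs and degenerate switches are allowed. An example shows that the order is optimal, and that convergence in $L^1$ can fail on time grids that are only quasi-uniform.

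## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope, $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. This paper concerns the discretization of the problem

$$(\mathrm P)\qquad \min_{u\in U_{\rm ad}}J(u)=\int_QL(x,t,y_u)\,dx\,dt,$$

where $U_{\rm ad}=\{u\in L^\infty(0,T)^m:\alpha_j\le u_j\le\beta_j\text{ a.e.},\ 1\le j\le m\}$, the bounds $\alpha_j<\beta_j$ are real numbers, and $y_u$ solves

$$\partial_ty+Ay+f(x,t,y)=Bu:=\sum_{j=1}^mu_j(t)g_j(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0.\tag{1.1}$$

The following assumptions hold throughout.

**(A1)** $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, with symmetric, Lipschitz and uniformly elliptic coefficients. Thus $A$ is positive and selfadjoint in $L^2(\Omega)$, with domain $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$.

**(A2)** $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, $L(\cdot,\cdot,0)\in L^1(Q)$, and $f_y$ is bounded below. Each $\phi\in\{f,f_y,L_y\}$ is of class $C^1$ in $(t,y)$. For every $M$, the functions $\phi,\phi_t,\phi_y$ are bounded and Lipschitz on $[0,T]\times[-M,M]$, uniformly in $x$.

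**(A3)** $g_j\in L^\infty(\Omega)\setminus\{0\}$, $g_ig_j=0$ for $i\ne j$, and $y_0\in D(A)$. For some $\theta\in(0,1/4)$, the functions $g_j$ and $Ay_0+f(\cdot,0,y_0)$ belong to $D(A^\theta)=H^{2\theta}(\Omega)$.

**(A4)** $L_y(\cdot,T,w)\in D(A)$ for every $w\in D(A)$.

For instance, the $g_j$ may be characteristic functions of disjoint Lipschitz subdomains, and we may take $L=\frac12(y-y_d)^2$ with $y_d\in C^{1,1}([0,T];L^\infty(\Omega))$ and $y_d(T)\in D(A)$.

Casas, Mateos and Rösch [6] discretized (P) with functions that are piecewise constant in time and piecewise linear in space. Under a second order sufficient condition, they bounded the state error in $L^2(Q)$ by $C(h+\sqrt\tau)$ [6, Theorem 5.6]. To estimate the controls, they also required the switching functions $\bar\psi_j$ to satisfy

$$\operatorname{meas}\{t:|\bar\psi_j(t)|\le s\}\le Cs^\gamma\qquad\forall s>0\tag{1.2}$$

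for some $\gamma\in(0,1]$. This forces the optimal control to be bang-bang. Their result [6, Theorem 6.5] is

$$\|\bar u_\sigma-\bar u\|_{L^1(0,T)^m}\le C[(\tau+h^2)|\log\tau|^2]^\gamma,\qquad \|\bar y_\sigma-\bar y\|_{L^2(Q)}\le C[(\tau+h^2)|\log\tau|^2]^{\frac{1+\gamma}2}.\tag{1.3}$$

Weaker second order conditions were found later [4, 8], and further error estimates were proved for stationary equations [5, 10, 12]. The control estimates in these papers, like those for time-optimal problems in [1], rest on hypotheses that imply the bang-bang property. For the heat equation, von Daniels and Hinze [7] combine a Tikhonov regularization with a scheme of second order in time. They assume a measure condition like (1.2), together with a source condition if there are singular arcs. The closest result we know for singular arcs without regularization is due to Felgenhauer [9]. For a class of ordinary differential equations and a reference control with bang-singular-bang structure, she proves first order convergence in $L^1$ for a discretization of the optimality system.

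Our main result, Theorem 6.1, removes (1.2). For the scheme of [6] with constant time step, and under quadratic growth of $J$ with respect to the state, it gives

$$\|\bar u_\sigma-\bar u\|_{L^1(0,T)^m}+\|\bar y_\sigma-\bar y\|_{L^\infty(0,T;L^2(\Omega))}\le C(\tau+h^2).\tag{1.4}$$

The growth condition follows from the second order condition of [6]. Both exponents in (1.3) become one, the logarithms disappear, and no hypothesis on the number or type of arcs is needed. There is no coupling between $\tau$ and $h$. To our knowledge, even strong convergence of these discrete controls was not known in the presence of singular arcs.

In exchange, (A1)–(A4) are stronger than the assumptions on the data in [6], and [6] admits quasi-uniform time grids. Section 7 shows that (1.4) becomes false if we drop either the additional time regularity or the restriction on the time grid.

The proof starts from an equation $-\bar\psi_j''=R_j\bar u_j+G_j$. Since $\bar u_j$ is related to $\bar\psi_j$ by a nonincreasing graph, we can use Kato's inequality [13] where $R_j>0$, as in the $L^1$ theory of Brezis and Strauss [3]. Elsewhere, quadratic growth forces a simple local structure. Differentiating the switching function twice and working with primitives of the controls are classical devices; see Goh [11] and, for parabolic equations, Bonnans [2]. The inequality $R_j>0$ is the strengthened Kelley condition.

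Section 2 collects estimates for the state and adjoint equations. Section 3 derives the consequences of quadratic growth. The scheme is analyzed in section 4, a preliminary state estimate is given in section 5, and (1.4) is proved in section 6. Section 7 contains the example.

## 2. Auxiliary results

We write $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The norm of $L^\infty(\Omega)$ is $|\cdot|_\infty$, and $\|\cdot\|_p$ is the norm of $L^p(0,T;X)$ for $X=H$, $\mathbb R$ or $\mathbb R^m$. A prime on a function of time is its time derivative. The arguments $(x,t)$ are often omitted.

We set $\Delta_sw=w(\cdot+s)-w$, with norms taken over $(0,T-s)$. We write $w\in BV$ if $\|\Delta_sw\|_1\le Cs$ for all small $s>0$. Equivalently, $w$ has a right-continuous representative with finite total variation $\operatorname{Var}w$, and we always use this representative.

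Put $\Phi(x,t,y,\varphi)=L_y(x,t,y)-f_y(x,t,y)\varphi$. The adjoint state and the switching function of $u$ are defined by

$$-\varphi_u'+A\varphi_u=r_u:=\Phi(y_u,\varphi_u),\qquad\varphi_u(T)=0,\qquad\psi_{u,j}=(\varphi_u,g_j).$$

By [6, Theorem 2.1, (2.6) and Theorem 2.7], $y_u$ and $\varphi_u$ exist and are bounded in $L^\infty(Q)$ uniformly for $u\in U_{\rm ad}$, and $J'(u)v=\int_0^T\psi_u\cdot v\,dt$.

For a kernel $M$ we write

$$(M*w)(t)=\int_0^tM(t-s)w(s)\,ds,\qquad(M\star w)(t)=\int_t^TM(s-t)w(s)\,ds.$$

If both factors take values in $H$, their product is the inner product. Let $E(t)=e^{-tA}$. We recall that $\|A^\gamma E(t)\|\le C_\gamma t^{-\gamma}$ for $\gamma\ge0$, and that $w\mapsto E*w$ and $w\mapsto E\star w$ are bounded from $L^2(0,T;H)$ to $H^1(0,T;H)\cap L^2(0,T;D(A))$. We also use Agmon's inequality

$$|w|_\infty\le C\|w\|^{1/4}\|Aw\|^{3/4}\qquad\forall w\in D(A).\tag{2.1}$$

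Set $K_j(t)=AE(t)g_j$ and $K*u=\sum_jK_j*u_j$. By (A3),

$$\|K_j(t)\|+\operatorname{Var}_{[t,T]}K_j\le Ct^{\theta-1}.\tag{2.2}$$

We extend $K_j$ by zero outside $(0,T]$ and cut it at a small time. For every $\eta>0$, this gives

$$K_j=K_j^\flat+K_j^\sharp,\qquad\|K_j^\flat\|_1\le\eta,\qquad\operatorname{Var}_{\mathbb R}K_j^\sharp\le C_\eta.\tag{2.3}$$

For a bounded function $w$, extension by zero and Young's inequality then yield

$$\|\Delta_s(K_j*w)\|_1+\|\Delta_s(K_j\star w)\|_1\le2\eta\|\Delta_sw\|_1+C_\eta s\|w\|_\infty.\tag{2.4}$$

**LEMMA 2.1.** *Let $F_u=-f(y_u)-Ay_0$. Uniformly for $u\in U_{\rm ad}$, the functions $y_u,\varphi_u$ are bounded in $W^{1,\infty}(0,T;H)\cap C([0,T];D(A))$, and $F_u,r_u$ are bounded in $W^{1,\infty}(0,T;H)$. Moreover,*

$$y_u'=Bu-K*u+\omega_u\quad\text{with }\omega_u\in W^{1,1}(0,T;H),\tag{2.5}$$

$$\varphi_u'=-E(T-\cdot)r_u(T)+E\star r_u'\ \in H^1(0,T;H)\cap L^2(0,T;D(A)).\tag{2.6}$$

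*Proof.* We have $y_u=y_0+E*(Bu+F_u)$ and $\varphi_u=E\star r_u$. Hence $y_u,\varphi_u$, and then $F_u,r_u$, are bounded in $H^1(0,T;H)$. Differentiation gives the identities (2.5) and (2.6), with $\omega_u=E(\cdot)F_u(0)+E*F_u'$. The regularity stated there follows from $F_u(0)\in D(A^\theta)$ and, once we know that $y_u(T)\in D(A)$, from (A4).

The two identities bound $y_u'$ and $\varphi_u'$ in $L^\infty(0,T;H)$, and so they bound $F_u'$ and $r_u'$ too. Finally, $Ay_u=K*u-\omega_u-f(y_u)$ and $A\varphi_u=r_u+\varphi_u'$ are continuous and uniformly bounded in $H$. In particular, $y_u(T)\in D(A)$. □

By this lemma and (2.1), states and adjoint states are uniformly Hölder continuous in time with values in $L^\infty(\Omega)$. Also, differences of such functions tend to zero in $L^\infty(Q)$ whenever they do in $L^2(Q)$.

**LEMMA 2.2.** *For $u,\bar u\in U_{\rm ad}$, let $v=u-\bar u$, $V(t)=\int_0^tv\,ds$ and $z=y_u-y_{\bar u}$. Then*

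$$\|z\|_\infty\le C\|v\|_1,\qquad\|\varphi_u-\varphi_{\bar u}\|_\infty+\|V\|_2\le C\|z\|_2.\tag{2.7}$$

*For every $\eta>0$ there is $\ell>0$ such that $\|z-BV\|_2\le\eta\|V\|_2$ whenever $V$ vanishes outside an interval of length $\ell$.*

*Proof.* We have $z'+Az+az=Bv$, with $a$ uniformly bounded in $L^\infty(Q)$. Gronwall's inequality gives the bounds for $z$ and $\varphi_u-\varphi_{\bar u}$. The $g_j$ are linearly independent, so there are $\chi_j\in D(A)$ with $(g_i,\chi_j)=\delta_{ij}$. The bound for $V$ follows from

$$V_j(t)=(z(t),\chi_j)+\int_0^t(z,A\chi_j+a\chi_j)\,ds.$$

Integration by parts gives $z=BV-K*V-E*(az)$, and hence $\|z\|_1\le C\|V\|_1$ by Gronwall's inequality. With (2.3) we get $\|z-BV\|_2\le C\eta\|V\|_2+C_\eta\|V\|_1$. Since $\|V\|_1\le\sqrt\ell\,\|V\|_2$ and $\eta$ is arbitrary, the last claim follows. □

## 3. Quadratic growth and optimality conditions

From now on, $\bar u\in U_{\rm ad}$ is a fixed control with state $\bar y$, and we assume that there are $\kappa,\varepsilon>0$ such that

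$$J(\bar u)+\frac\kappa2\|y_u-\bar y\|_2^2\le J(u)\qquad\forall u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon.\tag{3.1}$$

By [6, Theorem 3.4], this holds under the first and second order conditions used in that paper. It always holds at the minimizer if $f$ is affine in $y$ and $L=\frac12(y-y_d)^2$.

We write $\bar\varphi,\bar\psi,r,F$ for $\varphi_{\bar u},\psi_{\bar u},r_{\bar u},F_{\bar u}$. The first order condition is

$$\bar\psi_j(t)(a-\bar u_j(t))\ge0\qquad\forall a\in[\alpha_j,\beta_j],\ \text{ for a.a. }t.\tag{3.2}$$

Evaluating the derivatives of $\Phi$ along $(\bar y,\bar\varphi)$, we define

$$b=\Phi_y,\qquad R_j=(bg_j,g_j),\qquad\tilde y=\bar y'-B\bar u,\qquad\tilde r=\Phi_t+b\tilde y+\Phi_\varphi\bar\varphi'.$$

By Lemma 2.1, $R_j$ is continuous and $\tilde y,\tilde r\in C([0,T];H)$. Moreover, $r'=bB\bar u+\tilde r$. We differentiate (2.6) and use $g_ig_j=0$ for $i\ne j$ to obtain

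$$-\bar\psi_j''=R_j\bar u_j+G_j,\qquad G_j=(\tilde r,g_j)+(E(T-\cdot)Ar(T),g_j)-K_j\star r'\in C[0,T].\tag{3.3}$$

In particular, $\bar\psi_j\in W^{2,\infty}(0,T)$. The next lemma takes the place of a structural assumption.

**LEMMA 3.1.** *Fix $j$ and let $\Lambda=\beta_j-\alpha_j$. Every $t_0\in[0,T]$ lies in a relatively open interval $\mathcal N\subset[0,T]$ for which one of the following holds with some $c>0$:*

(a) *$R_j\ge c$ on $\mathcal N$.*

(b) *$T\notin\overline{\mathcal N}$, and either $\bar u_j=\alpha_j$ a.e. in $\mathcal N$ or $\bar u_j=\beta_j$ a.e. in $\mathcal N$.*

(c) *$t_0<T$ and $|\bar\psi_j(t)|\ge c|t-t_0|$ on $\mathcal N$.*

(d) *$t_0=T$ and $|\bar\psi_j(t)|\ge\frac12\big(\Lambda\sup_{\mathcal N}|R_j|+c\big)(T-t)^2$ on $\mathcal N$.*

*Proof.* We write $u,\psi$ for $\bar u_j,\bar\psi_j$ and drop the index $j$ elsewhere. Note that $\psi(T)=0$. If $R(t_0)>0$, then (a) holds. If $\psi(t_0)\neq0$, then (b) holds. If $\psi(t_0)=0\ne\psi'(t_0)$, then (c) or (d) holds. So we assume

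$$R(t_0)\le0,\qquad\psi(t_0)=\psi'(t_0)=0,$$

and we put $\Theta=\Lambda|R(t_0)|$ and $c=\Lambda\kappa\|g\|^2/4$.

*Step 1: a local inequality.* Call $v$ a test function if $\alpha\le u+v\le\beta$ and both $v$ and $V(t)=\int_0^tv\,ds$ vanish outside $\mathcal N$. Add $v$ to the $j$th component of $\bar u$, and let $z$ be the increment of the state. With $\mathcal H=L-\bar\varphi f$, the adjoint equation shows that the increment of $J$ equals

$$\int_0^T\psi v\,dt+\int_Q\big[\mathcal H(\bar y+z)-\mathcal H(\bar y)-\mathcal H_y(\bar y)z\big]\,dx\,dt.$$

As $\mathcal N$ shrinks, Lemma 2.2 gives $\|z\|_{L^\infty(Q)}\to0$ and $\|z-Vg\|_2=o(\|V\|_2)$, uniformly over test functions. Since $\mathcal H_{yy}(\bar y)=b$, the last integral is $\frac12(R(t_0)+o(1))\|V\|_2^2$. For small $\mathcal N$, (3.1) therefore implies

$$\int_0^T\psi v\,dt\ge\frac{\Theta+2c}{2\Lambda}\int_0^TV^2dt\qquad\text{for all test functions }v.\tag{3.4}$$

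Let $a=-R(t_0)\alpha-G(t_0)$. By (3.3), $a-o(1)\le\psi''(t)\le a+\Theta+o(1)$ as $t\to t_0$. If $a>0$ or $a+\Theta<0$, then $\psi$ has one strict sign in a punctured neighborhood of $t_0$, which gives (b) when $t_0<T$. Otherwise $-\Theta\le a\le0$, and after shrinking $\mathcal N$ we have

$$|\psi''|\le\Theta+c\quad\text{a.e. in }\mathcal N.\tag{3.5}$$

*Step 2: concentrated variations.* Let $Z_+=\{\psi=0,\ u<\beta\}$ and $Z_-=\{\psi=0,\ u>\alpha\}$. We call a zero $t_1\in\mathcal N$ of $\psi$ a $\pm$-point if it is an endpoint of a component of $\{\pm\psi>0\}$, or if each of its neighborhoods meets $Z_\pm$ in a set of positive measure.

At such a point, for every small $\nu>0$ there is $v$ with $\alpha\le u+v\le\beta$, $\pm v\ge0$ and $\|v\|_1=\nu$, whose support shrinks to $t_1$ as $\nu\to0$, and such that

$$\int_0^T\psi v\,dt\le\big(|\psi'(t_1)|+o(1)\big)\frac{\nu^2}{2\Lambda}.\tag{3.6}$$

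In the first case, take $v=\pm\Lambda$ on the subinterval of the component that is adjacent to $t_1$ and has length $\nu/\Lambda$. In the second case, take $v$ supported in $Z_\pm$.

We record two facts.

(i) If $u$ is not a.e. equal to $\beta$ on an interval neighborhood of $t_0$ contained in $\mathcal N$, then this neighborhood contains a $+$-point. Indeed, either it meets $Z_+$ in positive measure, or $\psi$ is positive somewhere in it. The same holds for $\alpha$ and $-$-points.

(ii) If $\mathcal N$ contains no $\pm$-point other than $t_0$, then $t_0$ is the only zero of $\psi$ in $\mathcal N$. Indeed, $\psi\ne0$ a.e. in $\mathcal N$ in that case, so a component of $\{\psi\ne0\}$ would lie between $t_0$ and any other zero.

*Step 3: the case $t_0<T$.* Suppose that (b) fails on every neighborhood. Then (3.5) holds and, by (i), every neighborhood of $t_0$ contains a $+$-point and a $-$-point.

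Suppose that a $+$-point $t_1$ and a $-$-point $t_2$ are distinct. The sum of their variations is a test function with $\int V^2dt=\nu^2(|t_1-t_2|+o(1))$. So (3.4) and (3.6) give

$$|\psi'(t_1)|+|\psi'(t_2)|\ge(\Theta+2c)|t_1-t_2|.$$

By Rolle's theorem, $\psi'$ vanishes between $t_1$ and $t_2$, and this contradicts (3.5).

Hence $t_0$ is the only $+$-point and the only $-$-point. By (ii), $t_0>0$ and $\psi$ has opposite strict signs on its two sides. Now $v=\Lambda\operatorname{sgn}\psi$ on $(t_0-\ell,t_0+\ell)$, extended by zero, is a test function for small $\ell$. It satisfies $\int V^2dt=2\Lambda^2\ell^3/3$ and, by (3.5), $\int\psi v\,dt\le\Lambda(\Theta+c)\ell^3/3$. This contradicts (3.4). Thus (b) holds.

*Step 4: the case $t_0=T$.* We claim that $\psi$ has a strict sign just before $T$. By Step 1 we may assume (3.5). The variation at a $\pm$-point $t_1<T$ is now a test function by itself. It gives $|\psi'(t_1)|\ge(\Theta+2c)(T-t_1)$, which contradicts (3.5) and $\psi'(T)=0$. The claim follows from (ii).

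Consequently, $u$ is constant near $T$, and $|\psi(t)|=\frac12(a_1+o(1))(T-t)^2$ for some $a_1\ge0$. Taking $v=\Lambda\operatorname{sgn}\psi$ on $(T-\ell,T)$ in (3.4) and letting $\ell\to0$, we find $a_1\ge\Theta+2c$. This gives (d) on a smaller interval. □

**LEMMA 3.2.** *The functions $\bar u$, $\bar y'$, $A\bar y$, $\bar\varphi'$, $A\bar\varphi$, $r'$ and $F'$ belong to $BV$.*

*Proof.* For $\bar\varphi'$ and $A\bar\varphi$ this follows from (2.6). Let $\mu(s)=\|\Delta_s\bar u\|_1$. We call a quantity negligible if, for every $\eta>0$, it is at most $\eta\mu(s)+C_\eta s$ for all small $s$.

By (2.4) and (2.5), $\|\Delta_s\tilde y\|_1$ is negligible. Since $A\bar y=-\tilde y-f(\bar y)$, so are $\|\Delta_sA\bar y\|_1$ and $\int|\Delta_s\bar y|_\infty dt$. Also, $\int|\Delta_s\bar\varphi|_\infty dt\le Cs$. The derivatives of $\Phi$ are Lipschitz on bounded sets, so $\|\Delta_s\tilde r\|_1$ and $\|\Delta_sR_j\|_1$ are negligible, and

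$$\|\Delta_s\bar y'\|_1+\|\Delta_sr'\|_1+\|\Delta_sF'\|_1\le C(\mu(s)+s).\tag{3.7}$$

By (2.4) again, $\|\Delta_sG_j\|_1$ is negligible. Hence $w=\Delta_s\bar\psi_j$ satisfies

$$-w''=R_j\Delta_s\bar u_j+n_s,\qquad\|w'\|_\infty\le Cs,\qquad w\,\Delta_s\bar u_j\le0,$$

where $\|n_s\|_1$ is negligible. The last inequality comes from (3.2).

Suppose that (a) holds at $t_0$. Choose $\zeta\in C^1[0,T]$ supported in $\mathcal N$, with $0\le\zeta\le1$ and $\zeta=1$ near $t_0$. Approximating the sign function by smooth increasing odd functions and integrating by parts, we get

$$\int_0^{T-s}\zeta\operatorname{sgn}(w)\,w''\,dt\le(2+\|\zeta'\|_1)\|w'\|_\infty\le Cs.$$

Since $w''=0$ a.e. on $\{w=0\}$, we have $R_j|\Delta_s\bar u_j|\le\operatorname{sgn}(w)w''+|n_s|$ a.e. in $\mathcal N\cap(0,T-s)$. So the integral of $|\Delta_s\bar u_j|$ over a neighborhood of $t_0$ is negligible. The same is true in cases (b), (c) and (d), because there $\bar u_j$ is piecewise constant with at most one jump.

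A finite covering shows that $\mu(s)$ is itself negligible, so $\mu(s)\le Cs$. The other claims follow from (3.7) and the bound for $\Delta_sA\bar y$. □

## 4. Numerical approximation of (P)

Let $Y_h\subset H_0^1(\Omega)$ be the spaces of continuous piecewise linear functions on a quasi-uniform family of triangulations. Let $\tau=T/N$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$. We write

$$\sigma=(h,\tau),\qquad|\sigma|=\tau+h^2.$$

Constants are independent of $\sigma$. Let $P_h$ and $\Pi_h$ be the $L^2$ and Ritz projections onto $Y_h$, and let $A_h$ be the Galerkin operator, so that $A_h\Pi_h=P_hA$. The operator $\pi_\tau$ takes mean values on each $I_k$. For a sequence $(w_k)$, $Dw$ is the step function equal to $(w_k-w_{k-1})/\tau$ on $I_k$.

The scheme is that of [6]. The discrete state $y_\sigma(u)$ and adjoint state $\varphi_\sigma(u)$ take values $y_{h,k},\varphi_{h,k}\in Y_h$ on $I_k$, determined by

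$$\begin{aligned}y_{h,k}-y_{h,k-1}+\tau A_hy_{h,k}&=P_h\int_{I_k}[Bu-f(y_{h,k})]\,dt,&y_{h,0}&=P_hy_0,\\ \varphi_{h,k}-\varphi_{h,k+1}+\tau A_h\varphi_{h,k}&=P_h\int_{I_k}\Phi(y_{h,k},\varphi_{h,k})\,dt,&\varphi_{h,N+1}&=0.\end{aligned}\tag{4.1}$$

These equations are uniquely solvable for small $\tau$, because $f_y$ is bounded below. With $U_{\tau,\rm ad}=\pi_\tau U_{\rm ad}$, the discrete problem is

$$(\mathrm P_\sigma)\qquad\min_{u\in U_{\tau,\rm ad}}J_\sigma(u)=\int_QL(x,t,y_\sigma(u))\,dx\,dt.$$

We have $y_\sigma(u)=y_\sigma(\pi_\tau u)$ and $J_\sigma'(u)v=\int_0^T\psi_\sigma(u)\cdot v\,dt$, where $\psi_{\sigma,j}(u)=(\varphi_\sigma(u),g_j)$. Every local minimizer of $(\mathrm P_\sigma)$ therefore satisfies (3.2) with its discrete switching function.

Let $S=(I+\tau A_h)^{-1}P_h$ and $S^0=P_h$. We define selfadjoint operators by

$$E_\sigma(t)=S^k\ \text{ for }t\in I_k,\qquad\mathcal E=E_\sigma-E.$$

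Since $S^{k-1}-S^k=\tau A_hS^k$, every $w\in D(A)$ satisfies

$$S^kw=\Pi_hw-\int_0^{t_k}E_\sigma(s)Aw\,ds+S^k(P_h-\Pi_h)w.\tag{4.2}$$

With $\xi_k=S^k(P_h-\Pi_h)y_0$, the equations (4.1) can thus be written as

$$\begin{aligned}y_{h,k}&=\Pi_hy_0+\xi_k+\big[E_\sigma*(Bu-f(y_\sigma)-Ay_0)\big](t_k),\\ \varphi_{h,k}&=\big[E_\sigma\star\Phi(y_\sigma,\varphi_\sigma)\big](t_{k-1}).\end{aligned}\tag{4.3}$$

We use the standard bounds $\|A_h\|\le Ch^{-2}$, $\|w-\Pi_hw\|\le Ch^2\|Aw\|$ and $|w-\Pi_hw|_\infty\le Ch^{1/2}\|Aw\|$. In particular, $\|\xi_k\|\le Ch^2$. We also use the smooth and nonsmooth data estimates for the backward Euler method [14, Chapters 3 and 7]:

$$\|\mathcal E(t_k)w\|\le C|\sigma|\,\|Aw\|,\qquad\|\mathcal E(t_k)w\|\le C|\sigma|\,t_k^{-1}\|w\|.\tag{4.4}$$

**LEMMA 4.1.** *The following statements hold.*

(i) *$\|\mathcal E(t)w\|\le C|\sigma|t^{\gamma-1}\|A^\gamma w\|$ for $0\le\gamma\le1$. In particular, $\|\mathcal E(\cdot)w\|_1\le C|\sigma|\|A^\theta w\|$.*

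(ii) *$\|\mathcal E*w\|_\infty+\|\mathcal E\star w\|_\infty\le C|\sigma|(\|w\|_\infty+\operatorname{Var}w)$ for $H$-valued $w\in BV$.*

(iii) *$\|A_hP_hw\|\le C\|Aw\|$. The kernels $K_{\sigma,j}=A_hE_\sigma(\cdot)g_j$ satisfy (2.2) uniformly. For each $\eta$ and all small $\tau$, they admit a splitting (2.3) into step functions on the time grid.*

(iv) *If $w\in D(A)$, $w_h\in Y_h$ and $M=\|Aw\|+\|A_hw_h\|$, then*

$$|w-w_h|_\infty\le C(\|w-w_h\|+h^2M)^{1/4}M^{3/4},\qquad|w_h|_\infty\le C\|w_h\|^{1/4}\|A_hw_h\|^{3/4}.$$

(v) *For $w,\chi\in H$, we have $\|(S^k-S^{k-1})w\|\le\|w\|/k$ and $\sum_{k\ge1}|((S^k-S^{k-1})w,\chi)|\le\|w\|\|\chi\|$.*

(vi) *If $W_k=(E_\sigma*w)(t_k)$ or $W_k=(E_\sigma\star w)(t_k)$, then $\|DW\|_2\le\|w\|_2$.*

*Proof.* (i) At the nodes, interpolate in (4.4). For $t\in I_k$, add the bound $\|(E(t)-E(t_k))w\|\le C\tau t^{\gamma-1}\|A^\gamma w\|$.

(ii) We have

$$\int_0^{t_k}\mathcal E\,ds=(I-S^k)(\Pi_h-I)A^{-1}-\mathcal E(t_k)A^{-1}.$$

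Since also $\|\mathcal E(s)\|\le2$, it follows that $\|\int_0^t\mathcal E\,ds\|\le C|\sigma|$ for all $t$. Now integrate by parts.

(iii) The first bound follows from $A_hP_hw=P_hAw+A_h(P_h-\Pi_h)w$. By interpolation, $\|A_h^\theta P_hg_j\|\le C$. The spectral theorem gives $\|A_h^\gamma S^k\|\le Ct_k^{-\gamma}$ for $0\le\gamma\le\min\{k,2\}$. Hence $\|A_hS^kg_j\|\le Ct_k^{\theta-1}$, and $\|A_h(S^k-S^{k-1})g_j\|\le C\tau t_k^{\theta-2}$ for $k\ge2$. This proves (2.2). For the splitting, cut at a node.

(iv) The function $\hat w=A^{-1}A_hw_h$ satisfies $\Pi_h\hat w=w_h$. Apply (2.1) to $w-\hat w$ and the Ritz estimates to $\hat w-w_h$. For the second bound, take $w=0$ and use $\|A_h\|\le Ch^{-2}$.

(v) Expand in eigenfunctions of $A_h$. The numbers $\tau\lambda(1+\tau\lambda)^{-k}$ are at most $1/k$, and their sum over $k\ge1$ is one.

(vi) Test the difference equation for $W$ with $DW$ and sum over the time steps. □

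**LEMMA 4.2.** *For small $|\sigma|$, uniformly for $u\in U_{\rm ad}$ and $1\le k\le N$,*

$$\|A_hy_{h,k}\|+\|A_h\varphi_{h,k}\|+\tau^{-1}\|y_{h,k}-y_{h,k-1}\|+\tau^{-1}\|\varphi_{h,k}-\varphi_{h,k+1}\|\le C,\tag{4.5}$$

$$\|y_\sigma(u)-y_u\|_\infty+\|\varphi_\sigma(u)-\varphi_u\|_\infty\le C|\sigma|,\tag{4.6}$$

$$\|y_\sigma(u)-y_u\|_{L^\infty(Q)}+\|\varphi_\sigma(u)-\varphi_u\|_{L^\infty(Q)}\le C|\sigma|^{1/4}.\tag{4.7}$$

*Proof.* Let $M=1+\sup_{u\in U_{\rm ad}}\|y_u\|_{L^\infty(Q)}$. We first truncate the last argument of $f$ at $\pm M$. Then $f$ is bounded and Lipschitz in $(t,y)$, and

$$y_{h,k}-P_hy_0=[E_\sigma*(Bu+F_\sigma)](t_k),\qquad F_\sigma=-f(y_\sigma)-A_hP_hy_0.$$

By Lemma 4.1(iii) and (vi), the sequence $(y_{h,k})$ has uniformly bounded variation in $H$. The same is then true of $\pi_\tau F_\sigma$. Summation by parts and $\|A_h\int_0^{t_k}E_\sigma\,ds\|\le1$ bound $A_h(E_\sigma*F_\sigma)(t_k)$. Lemma 4.1(iii) bounds $A_h(E_\sigma*Bu)(t_k)$. Together with (4.1), this proves (4.5) for the state.

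By (4.3),

$$y_{h,k}-y_u(t_k)=(\Pi_h-I)y_0+\xi_k+\big[\mathcal E*(Bu+F_u)-E_\sigma*(f(y_\sigma)-f(y_u))\big](t_k).$$

Lemmas 2.1 and 4.1(i), (ii) and the discrete Gronwall inequality give (4.6) for the state. Lemma 4.1(iv) gives (4.7). So the truncation is inactive for small $|\sigma|$, and by uniqueness these bounds hold for the original scheme.

The discrete adjoint state is bounded in $H$ by Gronwall's inequality. It is then bounded in $L^\infty(Q)$ by (4.3), because Lemma 4.1(iv) gives $|E_\sigma(t)w|_\infty\le Ct^{-3/4}\|w\|$. We now repeat the argument backward in time, with $\Phi(y_\sigma,\varphi_\sigma)$ in place of $F_\sigma$ and with

$$\varphi_{h,k}-\varphi_u(t_{k-1})=\big[\mathcal E\star r_u+E_\sigma\star(\Phi(y_\sigma,\varphi_\sigma)-r_u)\big](t_{k-1}).\qquad\square$$

## 5. A preliminary estimate for the optimal states

For $\bar u_\sigma\in U_{\tau,\rm ad}$, let $\bar y_\sigma,\bar\varphi_\sigma,\bar\psi_\sigma$ denote its discrete state, adjoint state and switching function. The controls that approximate $\bar u$ are selected by

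$$\|\bar y_\sigma-\bar y\|_{L^\infty(Q)}\le\frac\varepsilon2,\qquad J_\sigma(\bar u_\sigma)\le J_\sigma(\pi_\tau\bar u).\tag{5.1}$$

The local minimizers considered in [6, Theorems 5.6 and 6.5] satisfy (5.1) for small $|\sigma|$.

**THEOREM 5.1.** *Assume (3.1). For small $|\sigma|$, problem $(\mathrm P_\sigma)$ has a local minimizer satisfying (5.1). Every $\bar u_\sigma\in U_{\tau,\rm ad}$ satisfying (5.1) obeys*

$$\|y_{\bar u_\sigma}-\bar y\|_2^2\le C|\sigma|\,\|\bar u_\sigma-\bar u\|_1.\tag{5.2}$$

*Moreover, $\bar y_\sigma\to\bar y$ and $\bar\varphi_\sigma\to\bar\varphi$ in $L^\infty(Q)$ as $|\sigma|\to0$, uniformly over these controls.*

*Proof.* By (4.7) and (5.1), we may take $u=\bar u_\sigma$ in (3.1). Since $J_\sigma(\pi_\tau\bar u)=J_\sigma(\bar u)$,

$$\frac\kappa2\|y_{\bar u_\sigma}-\bar y\|_2^2\le(J-J_\sigma)(\bar u_\sigma)-(J-J_\sigma)(\bar u)\le\sup_{u\in U_{\rm ad}}\|\psi_u-\psi_\sigma(u)\|_\infty\,\|\bar u_\sigma-\bar u\|_1.$$

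Now (4.6) gives (5.2). The convergence in $L^\infty(Q)$ follows from (5.2), (2.7), the observation after Lemma 2.1, and (4.7).

For existence, minimize $J_\sigma$ over the compact subset of $U_{\tau,\rm ad}$ defined by the first inequality in (5.1). This set contains $\pi_\tau\bar u$ for small $|\sigma|$, so a minimizer exists and satisfies (5.1). By the convergence just proved, the added constraint is inactive for small $|\sigma|$. □

## 6. Control error estimates without a structural assumption

We can now state the main result.

**THEOREM 6.1.** *Assume (A1)–(A4), let $\bar u$ satisfy (3.1), and consider the discretization of section 4, with quasi-uniform triangulations and constant time step. There are $C,\sigma_0>0$ such that, whenever $\tau+h^2\le\sigma_0$, every local minimizer $\bar u_\sigma$ of $(\mathrm P_\sigma)$ satisfying (5.1) obeys*

$$\|\bar u_\sigma-\bar u\|_{L^1(0,T)^m}+\|\bar y_\sigma-\bar y\|_{L^\infty(0,T;L^2(\Omega))}+\|\bar\varphi_\sigma-\bar\varphi\|_{L^\infty(0,T;L^2(\Omega))}\le C(\tau+h^2).\tag{6.1}$$

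The proof needs a consistency estimate for differences in time. For a finite real sequence, put $|q|_{bv}=\max_k|q_k|+\sum_k|q_k-q_{k-1}|$.

**LEMMA 6.2.** *The functions $\mathcal E*(B\bar u+F)$ and $\mathcal E\star r$ have total variation at most $C|\sigma|$. For each $j$, the numbers*

$$q_k=\tau^{-1}\big((\mathcal E\star r)(t_{k-1})-(\mathcal E\star r)(t_k),\,g_j\big),\qquad1\le k\le N,$$

*satisfy $|q|_{bv}\le C|\sigma|$.*

*Proof.* We have $\mathcal E*B\bar u=\sum_j(\mathcal Eg_j)*\bar u_j$, where $\|\mathcal Eg_j\|_1\le C|\sigma|$ and $\bar u_j\in BV$. Moreover,

$$(\mathcal E*F)'=\mathcal E(\cdot)F(0)+\mathcal E*F',\qquad(\mathcal E\star r)'=-\mathcal E(T-\cdot)r(T)+\mathcal E\star r'.$$

Since $F(0)\in D(A^\theta)$ and $r(T)\in D(A)$, the first claim follows from Lemmas 3.2 and 4.1(i), (ii).

The number $q_k$ is the mean over $I_k$ of

$$(\mathcal E(T-t)r(T),g_j)-\big((\mathcal Eg_j)\star r'\big)(t).$$

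The second term has supremum and variation $O(|\sigma|)$, because $r'\in BV$. Its means inherit these bounds.

For the first term, let $l=N-k+1$ and $\phi(s)=(E(s)r(T),g_j)$. Its mean is

$$(\mathcal E(t_l)r(T),g_j)+\Big[\phi(t_l)-\frac1\tau\int_{I_l}\phi\,ds\Big].$$

The bracket equals $\tau^{-1}\int_0^\tau(\tau-s)\phi'(t_l-s)\,ds$. Since $\phi''=(Ar(T),K_j)$ is integrable, this sequence has $bv$ norm $O(\tau)$. Finally, (4.2) gives

$$\mathcal E(t_l)r(T)=(\Pi_h-I)r(T)-\int_0^{t_l}\mathcal E(s)Ar(T)\,ds+S^l(P_h-\Pi_h)r(T).$$

Paired with $g_j$, the three terms have $bv$ norms $O(h^2)$, $O(\|\mathcal Eg_j\|_1)$ and $O(h^2)$. The last bound uses Lemma 4.1(v). □

*Proof of Theorem 6.1.* By (2.7) and (4.6), it suffices to estimate $\mu=\|v\|_1$, where $v=\bar u_\sigma-\bar u$. Suppose that the estimate is false. Then there is a sequence of discretizations and local minimizers satisfying (5.1) along which

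$$|\sigma|\to0\qquad\text{and}\qquad|\sigma|=o(\mu).$$

We will show that $\mu=o(\mu)$, which is absurd. Put $V(t)=\int_0^tv\,ds$ and

$$e=\bar y_\sigma-\bar y,\qquad e^*=\bar\varphi_\sigma-\bar\varphi,\qquad\rho=\Phi(\bar y_\sigma,\bar\varphi_\sigma)-r.$$

From (5.2), (2.7), (4.6) and $\|e\|_4^2\le\|e\|_2\|e\|_\infty$, we get

$$\|e\|_\infty=O(\mu),\qquad\|e\|_4+\|e^*\|_\infty+\|\rho\|_2+\|V\|_2=o(\mu).\tag{6.2}$$

For a function $w$ extended by zero to $t<0$, write $\partial w(t)=[w(t)-w(t-\tau)]/\tau$.

*Step 1: differences of the state and adjoint errors.* We claim that

$$\|\partial e-Bv-D\xi\|_1+\|\partial e^*\|_1=o(\mu).\tag{6.3}$$

Let $\hat e_k=y_{h,k}-\bar y(t_k)$. For $t\in I_k$ and $k\ge2$,

$$(\partial e-D\hat e)(t)=\frac1\tau\int_t^{t_k}[\bar y'(s)-\bar y'(s-\tau)]\,ds.$$

As $\bar y'\in BV$, this is $O(\tau)$ in $L^1(\tau,T;H)$. The interval $I_1$ contributes $O(|\sigma|)$ to $\|\partial e-D\hat e\|_1$, since $\|\hat e_0\|\le Ch^2$. By (4.3),

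$$\hat e_k=(\Pi_h-I)y_0+\xi_k+\big[\mathcal E*(B\bar u+F)-E_\sigma*(f(\bar y_\sigma)-f(\bar y))+E_\sigma*Bv\big](t_k).$$

The first two terms in the bracket contribute $o(\mu)$ to $D\hat e$ in $L^1(0,T;H)$, by Lemma 6.2, Lemma 4.1(vi) and (6.2). On $I_k$, the difference quotient of the third term is

$$P_hB\pi_\tau v-\sum_j(K_{\sigma,j}*v_j)(t_k).$$

Since $P_hg_j\to g_j$ in $H$ and $\|\pi_\tau v-v\|_1\le C\tau$, we have $\|P_hB\pi_\tau v-Bv\|_1=o(\mu)$. We split $K_{\sigma,j}$ as in Lemma 4.1(iii) and sum by parts in the term with $K_{\sigma,j}^\sharp$. This gives

$$\tau\sum_k\|(K_{\sigma,j}*v_j)(t_k)\|\le\eta\mu+C_\eta\tau\sum_k|V(t_k)|\le\eta\mu+C_\eta(\|V\|_1+\tau\mu).$$

As $\eta$ is arbitrary, the left side is $o(\mu)$. This proves (6.3) for $e$.

For $e^*$, the contribution of $I_1$ is at most $\|e^*\|_\infty=o(\mu)$. On $(\tau,T)$ we pass to nodal values as above, now using $\bar\varphi'\in BV$. These values are

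$$\varphi_{h,k}-\bar\varphi(t_{k-1})=(E_\sigma\star\rho+\mathcal E\star r)(t_{k-1}),\qquad1\le k\le N+1.\tag{6.4}$$

By Lemmas 4.1(vi) and 6.2, their variation is at most $C(\|\rho\|_2+|\sigma|)=o(\mu)$.

*Step 2: differences of the adjoint source.* We claim that

$$\sup_{\|\chi\|\le1}\int_0^T|(\partial\rho-bBv,\chi)|\,dt=o(\mu).\tag{6.5}$$

Put $X_\sigma(t)=(t,\bar y_\sigma(t),\bar\varphi_\sigma(t))$ and $X(t)=(t,\bar y(t),\bar\varphi(t))$. For $t>\tau$, let $b_\sigma$ and $c_\sigma$ be the means of $\Phi_y$ and $\Phi_\varphi$ on the segment from $X_\sigma(t-\tau)$ to $X_\sigma(t)$. For $t\le\tau$, use the segment from $X(t)$ to $X_\sigma(t)$ instead. Then

$$\partial\rho=b_\sigma\,\partial e+c_\sigma\,\partial e^*+n.$$

Here $n=0$ on $I_1$. For $t>\tau$, the Lipschitz continuity of the derivatives of $\Phi$ gives the pointwise bound

$$|n(t)|\le C\big(|e(t)|+|e(t-\tau)|+|e^*(t)|+|e^*(t-\tau)|\big)\big(1+|\partial\bar y(t)|+|\partial\bar\varphi(t)|\big).$$

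By (2.1) and Lemmas 2.1 and 3.2,

$$\int_\tau^T|\partial\bar y|_\infty^{4/3}dt\le C\int_\tau^T\|\partial\bar y\|^{1/3}\|A\partial\bar y\|\,dt\le C,$$

and the same holds for $\bar\varphi$. Hence $\|n\|_1\le C(\|e\|_4+\|e^*\|_4)=o(\mu)$.

Theorem 5.1 implies that $b_\sigma\to b$ in $L^\infty(Q)$. In view of (6.3), it remains to treat $b_\sigma D\xi$. Let $b_\sigma^0=\Phi_y(\cdot,0,y_{h,1},\varphi_{h,1})$. By (4.5) and Lemma 4.1(iv), $|b_\sigma(t)-b_\sigma^0|_\infty\le Ct_k^{1/4}$ for $t\in I_k$ and $k\ge2$. The two estimates of Lemma 4.1(v) now give

$$\int_0^T|(b_\sigma D\xi,\chi)|\,dt\le\|\xi_0\|\|b_\sigma^0\chi\|+C\|\xi_0\|\|\chi\|\Big(1+\sum_{k=2}^N\frac{t_k^{1/4}}k\Big)\le Ch^2\|\chi\|.$$

This proves (6.5).

*Step 3: the error in the switching function.* Fix $j$. Define

$$w_k=(\varphi_{h,k}-\bar\varphi(t_{k-1}),g_j)\quad(1\le k\le N+1),\qquad d_k=\frac{w_k-w_{k+1}}\tau\quad(1\le k\le N),$$

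and $d_0=0$. Note that $w_{N+1}=0$. We claim that

$$\sum_{k=1}^N\Big|d_k-d_{k-1}-\int_{I_k}R_jv_j\,dt\Big|=o(\mu),\qquad\tau\sum_{k=1}^N|d_k|=o(\mu).\tag{6.6}$$

Let $\rho_k$ be the mean of $\rho$ on $I_k$, with $\rho_k=0$ for $k\notin\{1,\dots,N\}$. From (6.4) we obtain

$$d_k=(\rho_k,P_hg_j)-p_k+q_k,\qquad p_k=\tau\sum_{l=1}^N(K_{\sigma,j}(t_l),\rho_{k+l-1}),$$

with $q_k$ as in Lemma 6.2. Thus $\tau\sum_k|d_k|\le C(\|\rho\|_1+|\sigma|)$, which proves the second claim.

We have $\rho_k-\rho_{k-1}=\int_{I_k}\partial\rho\,dt$ and $(bBv,g_j)=R_jv_j$. So (6.5) and $P_hg_j\to g_j$ imply

$$\sum_{k=1}^N\Big|(\rho_k-\rho_{k-1},P_hg_j)-\int_{I_k}R_jv_j\,dt\Big|=o(\mu).$$

Estimate (6.5) also gives $\sum_{k\in\mathbb Z}|(\rho_k-\rho_{k-1},\chi)|\le C\mu\|\chi\|$ for all $\chi\in H$, because the term $k=N+1$ is bounded by the sum of the others. We define $p_k$ for all $k\in\mathbb Z$ by the formula above and split the kernel. In the term with $K_{\sigma,j}^\flat$ we take differences of $\rho$, and in the term with $K_{\sigma,j}^\sharp$ we take differences of the kernel. This yields

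$$\sum_{k\in\mathbb Z}|p_k-p_{k-1}|\le C\eta\mu+C_\eta\|\rho\|_1.$$

Hence $|p|_{bv}=o(\mu)$. Since $|q|_{bv}=O(|\sigma|)$, the first claim in (6.6) follows.

*Step 4: localization.* We show that every $t_0\in[0,T]$ has a fixed neighborhood on which the integral of $|v_j|$ is $o(\mu)$. We follow the cases of Lemma 3.1. Let $\zeta\in C^1[0,T]$ be supported in $\mathcal N$, with $0\le\zeta\le1$ and $\zeta=1$ near the point under consideration.

*Case (a).* Put $\hat v_k=\bar u_{\sigma,j}|_{I_k}-\bar u_j(t_{k-1})$. Since $\bar u_j\in BV$, the step function with these values differs from $v_j$ by $O(\tau)$ in $L^1$. As $R_j$ is uniformly continuous, (6.6) gives

$$\sum_{k=1}^N|d_k-d_{k-1}-\tau R_j(t_k)\hat v_k|=o(\mu).\tag{6.7}$$

The right-continuous representative of $\bar u_j$ satisfies (3.2) at every $t<T$. Adding the continuous and discrete optimality conditions, we get $w_k\hat v_k\le0$.

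Set $s_k=-\operatorname{sgn}w_k$ if $w_k\ne0$, and $s_k=\operatorname{sgn}\hat v_k$ otherwise. Set $s_{N+1}=0$. Then

$$s_k\hat v_k=|\hat v_k|,\qquad(s_k-s_{k+1})d_k\le0,\qquad1\le k\le N.$$

The inequality holds because $-s_k$ is a subgradient of the absolute value at $w_k$. With $\zeta_k=\zeta(t_k)$ and $\zeta_{N+1}=\zeta_N$, summation by parts gives the discrete Kato inequality

$$\sum_{k=1}^N\zeta_ks_k(d_k-d_{k-1})=\sum_{k=1}^N\big[\zeta_k(s_k-s_{k+1})+(\zeta_k-\zeta_{k+1})s_{k+1}\big]d_k\le C\tau\sum_{k=1}^N|d_k|.$$

By (6.6), (6.7) and $R_j\ge c$, we conclude that $\tau\sum_k\zeta_k|\hat v_k|=o(\mu)$, as required.

*Case (b).* Here $v_j$ has one sign on $\mathcal N$, and $\zeta(T)=V_j(0)=0$. Therefore

$$\int_0^T\zeta|v_j|\,dt=\Big|\int_0^T\zeta'V_j\,dt\Big|=o(\mu).$$

*Case (c).* By (6.2), $\|\bar\psi_\sigma-\bar\psi\|_\infty=o(\mu)$. Wherever $|\bar\psi_j|$ exceeds this error, the two switching functions have the same strict sign, and so $v_j=0$. Thus $v_j$ vanishes in $\mathcal N$ outside an interval of length $o(\mu)$.

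These three cases cover all points of $[0,T)$. By compactness,

$$\int_0^{T-\delta}|v_j|\,dt=o(\mu)\qquad\text{for every fixed }\delta>0.\tag{6.8}$$

*Case (d).* Now $\bar u_j$ is constant on $\mathcal N$. Let $I_k$ be the first time interval with closure in $\mathcal N$ on which $v_j\ne0$. If there is none, (6.8) already gives $\|v_j\|_1=o(\mu)$. Otherwise, (6.8) gives $\int_0^{t_{k-1}}|v_j|\,dt=o(\mu)$.

Put $\ell=T-t_{k-1}$ and $\Theta=\Lambda\sup_{\mathcal N}|R_j|$. Summing the first estimate in (6.6), we get

$$|d_l|\le\Theta(t_l-t_{k-1})+o(\mu)\qquad\text{uniformly for }l\ge k.$$

Since $v_j\ne0$ on $I_k$, the discrete switching function on $I_k$ cannot have the strict sign of $\bar\psi_j(t_{k-1})$. Hence

$$\frac{\Theta+c}2\,\ell^2\le|\bar\psi_j(t_{k-1})|\le|w_k|\le\tau\sum_{l=k}^N|d_l|\le\frac\Theta2\,\ell(\ell+\tau)+o(\mu)\,\ell.$$

It follows that $c\ell\le\Theta\tau+o(\mu)=o(\mu)$, and so $\int_{t_{k-1}}^T|v_j|\,dt\le\Lambda\ell=o(\mu)$.

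A finite covering of $[0,T]$ and summation over $j$ give $\mu=o(\mu)$. This contradiction proves (6.1). □

**Remark 6.3.** Since the controls are uniformly bounded, (6.1) implies $\|\bar u_\sigma-\bar u\|_{L^p(0,T)^m}\le C(\tau+h^2)^{1/p}$ for $1\le p<\infty$. The singular example in [6, section 7.2], where slower convergence is reported, has data that are discontinuous in time. It does not satisfy (A2).

## 7. An example with a singular control

Take $\Omega=(0,\pi)$, $T=1$, $A=-\partial_{xx}^2$, $f=0$, $y_0=0$, $m=1$, $g(x)=\sin x$, $\alpha=0$, $\beta=3$ and

$$L(x,t,y)=\tfrac12(y-t\sin x)^2.$$

Assumptions (A1)–(A4) hold. The solution is $\bar u(t)=1+t$, with $\bar y=t\sin x$ and $\bar\psi=0$. Condition (3.1) holds with $\kappa=1$, and (1.2) fails for every $\gamma>0$.

On a uniform spatial mesh, $P_hg$ is an eigenfunction of $A_h$ with eigenvalue

$$\lambda_h=\frac{6(1-\cos h)}{h^2(2+\cos h)}=1+\frac{h^2}{12}+O(h^4).$$

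Consider the scheme of [6] with time steps $\tau_k$. Let $m_k$ be the midpoint of $I_k$, and put $\tau_0=0$. The discrete states are $y_{h,k}=a_kP_hg$, where $a_0=0$ and $(a_k-a_{k-1})/\tau_k+\lambda_ha_k=u|_{I_k}$. Up to an additive constant,

$$J_\sigma(u)=\frac12\|P_hg\|^2\sum_k\tau_k(a_k-m_k)^2.$$

The unique minimizer is therefore

$$\bar u_\sigma|_{I_k}=\frac{\tau_k+\tau_{k-1}}{2\tau_k}+\lambda_hm_k,\tag{7.1}$$

provided that these values lie in $[0,3]$. For small $h$, they do on both grids considered below.

**7.1. Optimality of the order.** Let the time step be constant. The $L^1$ distance from $1+t$ to the step functions on the grid is $\tau/4$. For $k\ge2$, the mean of $\bar u_\sigma-\bar u$ on $I_k$ is $(\lambda_h-1)m_k$. Hence, for small $|\sigma|$,

$$\|\bar u_\sigma-\bar u\|_1\ge\max\Big\{\frac\tau4,\ \frac{(\lambda_h-1)(1-\tau^2)}2\Big\}\ge c(\tau+h^2).$$

So neither exponent in the control estimate can be improved.

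**7.2. Quasi-uniform time grids.** Let the steps alternate between $\tau$ and $\tau/2$. For $k\ge2$, the first term in (7.1) equals $3/4$ on the long intervals and $3/2$ on the short ones. Thus

$$\lim_{|\sigma|\to0}\|\bar u_\sigma-\bar u\|_1=\frac23\cdot\frac14+\frac13\cdot\frac12=\frac13.$$

Quasi-uniformity of the time grid therefore does not ensure convergence of the controls in $L^1$, even for smooth data.

**7.3. Data with less time regularity.** Return to constant steps, and replace the target $t\sin x$ by the state associated with

$$u_*(t)=\frac32+\sum_{n\ge1}2^{-n}\operatorname{sgn}\sin(2^{k_n}\pi t),$$

where $(k_n)$ is a strictly increasing sequence of positive integers. Then $\bar u=u_*$. All hypotheses of Theorem 6.1 hold, except that $L_y$ is only Lipschitz in time.

For $\tau=2^{1-k_n}$, the $n$th sign function is orthogonal to the step functions on the grid and to the other sign functions. Testing $u_*-\bar u_\sigma$ against it gives $\|\bar u_\sigma-\bar u\|_1\ge2^{-n}$ for every $h$. Since $k_n$ may grow arbitrarily fast, no rate of convergence for the controls holds in this class of data.
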